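\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\def\eps{\epsilon}

\title{When does learning marginals suffice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a whole from its parts is a basic task in quantum tomography and many-body physics. The marginals of a pure state can single it out in five senses. It may be the only pure state with these marginals, the only state with them, or the unique ground state of a local Hamiltonian, and its marginals may form an extreme point or an exposed point. We ask which interaction graphs make these notions agree, and we determine all implications between them for every connected interaction graph, with unrestricted local dimensions. Join two interaction sets whenever their union contains every party. If the resulting graph is connected, the five notions coincide, fail only for cat states, and are decided by linear algebra. If it is disconnected, every phase retrieval problem occurs inside a frustration-free ground space. Uniqueness among pure states is then coNP-hard to decide, and uniqueness among all states can have an arbitrarily small robustness exponent, already for four parties. If it has no edge, every list of observables occurs, and all five notions differ.
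\end{abstract}

\newpage
\section{Introduction}

Experiments on a many-body system usually report its marginals, the reduced density matrices on a family $G$ of subsystems. We call $G$ the interaction graph, since the same marginals fix the energy of every Hamiltonian whose terms act on the sets of $G$. How much they reveal about the global state is a long-standing theme in quantum chemistry and quantum information~\cite{Erd72,LPW02,JL05}.

Yu and Wei~\cite{YW23} showed that learning marginals suffices for the tomography of shallow circuit outputs. Their argument passes through a hierarchy of uniqueness notions. A unique ground state (UGS) is uniquely determined by its marginals among all states (UDA), and hence among pure states (UDP). In the convex set of all tuples of marginals, a UGS state gives an exposed point and a UDA state gives an extreme point. Their quantitative result comes from the top of this hierarchy. For a UGS state, an error $\delta$ in the marginals causes an error $O(\sqrt{\delta})$ in the state, so $O(\eps^{-4})$ samples give precision $\eps$; see also~\cite{CPF10}.

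The converse implications are known to fail on particular graphs. For two-body marginals, Xin et al.~\cite{XLK17} found four-qubit states that are UDP but not UDA, and Karuvade, Johnson, Ticozzi and Viola~\cite{KJTV19} found a six-qubit state that is UDA but not UGS. Ocko et al.~\cite{OCZ11} obtained exposed points with many preimages from quantum codes. There are also positive results. Every three-qubit pure state that is not of GHZ type is the unique ground state of a two-body Hamiltonian~\cite{CJZZ12}. The pure states left undetermined by their $(n-1)$-party marginals are of GHZ type~\cite{WL08,WL09,FDY09}, and complementary marginals force an extreme point to have a unique preimage~\cite{Erd72,CJR12}. Recently, Yu, Shi, Chiribella and Zhao~\cite{YSCZ26} proved that every UDA state obeys an error bound $O(\delta^\alpha)$ for some $\alpha>0$, and they obtained $\alpha=1/4$ for the six-qubit state.

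The authors of~\cite{KJTV19} ask what further property of a state would restore the equivalence of UDA and UGS. In tomography, however, the state is unknown, and what the experimenter chooses is the graph. For which interaction graphs does uniqueness alone bring a parent Hamiltonian and a good error bound?

This paper answers the question for \textit{every} connected interaction graph. Join two sets of $G$ when their union contains all the parties, and call the result the \textit{cover graph}. When the local dimensions are unrestricted, there are exactly three classes.
\begin{enumerate}
\item If the cover graph is connected, the five notions coincide. A pure state has all five properties unless it is a cat state, that is, a sum of two branches that can be told apart perfectly from the complement of each set of $G$.
\item If the cover graph is disconnected but has an edge, then
\[
\text{UGS}=\text{exposed}\ \subsetneq\ \text{UDA}=\text{extreme}\ \subsetneq\ \text{UDP}.
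\]
\item If the cover graph has no edge, the five notions are all different.
\end{enumerate}
The separations come from two universality theorems. Outside the first class, every phase retrieval problem, in which a vector is to be recovered from the moduli of finitely many linear functionals, is the marginal problem of a frustration-free ground space on $G$. In the third class, the same holds for the recovery of a state from any list of observables.

The intuition is as follows. If a state has no parent Hamiltonian, then the complement of each set of $G$ can disturb it without being noticed from that set. Disturbances on disjoint complements commute, which forces them to agree. A connected cover graph therefore leaves a single disturbance, and we extract two branches from it. If the cover graph is disconnected, one part of $G$ can be made to see only the position of a shared register and the other part only its momentum. These two distributions turn out to be rich enough to encode any phase retrieval problem.

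As an application, we obtain two dichotomies. In the first class, every UDP state can be tested from $O(\eps^{-4})$ copies of its marginals, and UDP is decidable in polynomial time. Outside it, for every $p$ there is a fixed UDA state that needs $\Omega(\eps^{-p})$ copies, and deciding UDP is coNP-hard. Both failures occur for the two-body marginals of four parties. In particular, the exponent in~\cite{YSCZ26} cannot be bounded below in terms of such a graph alone.

\section{Preliminaries}

\subsection{States and interaction graphs}
We consider $n$ parties with state space $\cH=\bigotimes_{v\in[n]}\cH_v$, where the local dimensions are finite but arbitrary. We write $\psi=\op{\psi}{\psi}$. For $s\subseteq[n]$ with complement $\bar s$, the marginal of an operator $X$ is $X_s=\tr_{\bar s}X$.

An \textit{interaction graph} is a family $G=\{s_1,\dots,s_m\}$ of subsets of $[n]$. Two parties are \textit{neighbors} if some set of $G$ contains both. Throughout, we assume that $m\geq2$, that no set of $G$ contains another, and that the graph of neighbors is connected. A set contained in another carries no further information. If $G$ splits into two parts, a state entangled across them is never determined, since one can change a phase in its Schmidt decomposition.

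We put $\|X\|_G=\max_{s\in G}\|X_s\|_1$, and we call $X$ \textit{invisible} if $\|X\|_G=0$.

\begin{definition}
The cover graph of $G$ has vertex set $G$. Two sets $s,s'$ are adjacent if $s\cup s'=[n]$, or equivalently if their complements are disjoint.
\end{definition}

\subsection{Local Hamiltonian}
A \textit{Hamiltonian on $G$} is a sum of Hermitian operators, each acting on one set of $G$. It is \textit{frustration-free} if the terms are positive semi-definite and have a nonzero common kernel. This kernel is then the ground space.

\subsection{Five notions of unique determination}
Let $\mathcal{R}$ be the convex set of tuples $(\rho_s)_{s\in G}$, where $\rho$ ranges over all states on $\cH$. A pure state $\ket\psi$ is
\begin{enumerate}
\item \textit{UGS} if it is the unique ground state of a Hamiltonian on $G$;
\item \textit{UDA} if no other state has its marginals on $G$;
\item \textit{UDP} if no other pure state has its marginals on $G$;
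\item \textit{extreme} if $(\psi_s)_{s\in G}$ is an extreme point of $\mathcal R$;
\item \textit{exposed} if $(\psi_s)_{s\in G}$ is the unique minimizer of a linear functional on $\mathcal R$.
\end{enumerate}
Exposed states are extreme. Following~\cite{YSCZ26}, we call $\ket\psi$ \textit{$\alpha$-robust} if there is a constant $C$ with $\|\rho-\psi\|_1\leq C\|\rho-\psi\|_G^{\alpha}$ for all states $\rho$. The next fact is essentially Fact 4.1 and Lemma 4.2 of~\cite{YW23}.

\begin{fact}\label{basic}
(i) A state is UGS if and only if it is UDA and exposed.
(ii) A state is UDA if and only if it is UDP and extreme.
(iii) A UGS state is $1/2$-robust.
\end{fact}
\begin{proof}
(i) The linear functionals on $\mathcal R$ are exactly the energies of Hamiltonians on $G$.

(ii) A UDA state is extreme because a pure state is not a mixture of other states. If $\ket\psi$ is extreme, the states with its marginals form a face of the state space. They are therefore all the states supported on some subspace $\mathcal W$, and both UDP and UDA say that $\dim\mathcal W=1$.

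(iii) If $H$ has the unique ground state $\ket\psi$ and gap $\Delta$, then
\[
\|\rho-\psi\|_1^2\leq4\big(1-\bra\psi\rho\ket\psi\big)\leq\frac4\Delta\tr[H(\rho-\psi)]=O(\|\rho-\psi\|_G).\qedhere
\]
\end{proof}

\section{A property of the cover graph}

In this section, we show that edges of the cover graph make the five notions collapse.

\subsection{An observation about one edge}
The following argument is due to Erdahl~\cite{Erd72} and Chen et al.~\cite{CJR12}.

\begin{observation}\label{edge}
If the cover graph has an edge, then every extreme state is UDA and every exposed state is UGS.
\end{observation}
\begin{proof}
Let $s\cup s'=[n]$, and let $\mathcal W$ be as in the proof of Fact~\ref{basic}. Suppose that $\mathcal W$ contains orthonormal vectors $\ket\phi$ and $\ket{\phi'}$. All their superpositions have the same marginal on $s$, so $(\op{\phi}{\phi'})_s=0$. Hence $\phi_{\bar s}$ and $\phi'_{\bar s}$ have orthogonal supports. But they are equal, because $\bar s\subseteq s'$. Thus $\dim\mathcal W=1$. The second claim follows from Fact~\ref{basic}(i).
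\end{proof}

\subsection{Connected cover graphs and cat states}

\begin{definition}
$\ket\psi$ is a cat state for $G$ if there is a vector $\ket{\psi_0}\notin\{0,\ket\psi\}$ such that, for every $s\in G$, some orthogonal projector acting on $\bar s$ maps $\ket\psi$ to $\ket{\psi_0}$.
\end{definition}

A cat state is never UDP. Indeed, the different state $\ket\psi-2\ket{\psi_0}$ is obtained from it by a unitary on $\bar s$, for each $s\in G$. To prove a converse, we start from the dual form of the search for a parent Hamiltonian; compare~\cite{KJTV19}.

\begin{lemma}\label{dual}
If $\ket\psi$ is not UGS, there are nonzero vectors $\ket{\phi_1},\dots,\ket{\phi_r}$ orthogonal to $\ket\psi$, with $r\geq1$, and a vector $\ket w$, such that
\[
Y=\sum_a\op{\phi_a}{\phi_a}-\op{w}{\psi}-\op{\psi}{w}
\]
is invisible.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the real space of Hamiltonians on $G$, and let $\mathcal N$ be the real space of Hermitian operators that annihilate $\ket\psi$. Inside $\mathcal N$, the subspace $\mathcal V\cap\mathcal N$ misses the open cone of operators that are positive definite on $\ket\psi^\perp$. Separation gives a nonzero $\sigma\geq0$ in $\mathcal N$ that is orthogonal to $\mathcal V\cap\mathcal N$. Hence $\sigma\in\mathcal V^\perp+\mathcal N^\perp$. The elements of $\mathcal V^\perp$ are invisible, and those of $\mathcal N^\perp$ have the form $\op w\psi+\op\psi w$. It remains to diagonalize $\sigma$.
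\end{proof}

\begin{theorem}\label{cat}
If the cover graph is connected, every pure state is either UGS or a cat state.
\end{theorem}
\begin{proof}
Suppose that $\ket\psi$ is not UGS, and take $Y$ from Lemma~\ref{dual}. For $s\in G$ we write $t=\bar s$, and we call $t,t'$ adjacent if they are disjoint. Every $s$ is adjacent to some $s'$, and then $t\subseteq s'$. So an invisible operator also has zero marginal on $t$.

Let $\cK_s,\cK_t$ be the supports of $\psi_s,\psi_t$, with projectors $\Pi_s,\Pi_t$. We extend operators on $\cK_t$ by zero on its orthogonal complement and by the identity on $s$. The Schmidt decomposition gives two facts:
\begin{enumerate}
\item[(a)] $A\mapsto A\ket\psi$ is a bijection from the operators on $\cK_t$ to $\cK_s\otimes\cK_t$;
\item[(b)] $(\op x\psi)_s=0$ if and only if $\Pi_t\ket x=0$.
\end{enumerate}

\textit{Step 1: we move $Y$ onto each complement.}
Multiplying $Y_s=0$ by $I-\Pi_s$ on both sides and taking the trace gives $\Pi_s\ket{\phi_a}=\ket{\phi_a}$. Likewise, $Y_t=0$ gives $\Pi_t\ket{\phi_a}=\ket{\phi_a}$. Multiplying $Y_s=0$ by $I-\Pi_s$ on the left only, and using (b), gives $(I-\Pi_s)\Pi_t\ket w=0$. By (a), there are operators $A_a^t,B^t$ on $\cK_t$ with
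\[
\ket{\phi_a}=A^t_a\ket\psi,\qquad \Pi_t\ket w=B^t\ket\psi .
\]
For adjacent $t,t'$ we have
\[
B^t\ket\psi=B^t\Pi_{t'}\ket\psi=\Pi_{t'}B^t\ket\psi=\Pi_{t'}\Pi_t\ket w,
\]
which is symmetric in $t$ and $t'$. Since the cover graph is connected, $\Pi_t\ket w$ does not depend on $t$. By (b), replacing $\ket w$ with this common vector keeps $Y$ invisible. We may thus assume that $\ket w=B^t\ket\psi$ for every $t$.

Fix $t$ and drop the superscript. By (a) and (b), the equation $Y_s=0$ becomes the first equation below. The second is $Y_t=0$.
\begin{align}
\sum_aA_a^\dag A_a&=B+B^\dag,\label{e1}\\
\sum_aA_a\psi_tA_a^\dag&=B\psi_t+\psi_tB^\dag.\label{e2}
\end{align}

\textit{Step 2: the unital algebra $\cA_t$ generated on $\cK_t$ by the $A_a$ and $B$ is closed under adjoints.}
Equations \eqref{e1} and \eqref{e2} describe a Lindblad generator with a faithful stationary state, and this step is a standard argument for such generators; compare~\cite{Fri78}.

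Let the operators on $\cK_t$ act by left multiplication on the Hilbert--Schmidt space of $\cK_t$. This preserves products and adjoints, and $\psi_t$ acts as a positive definite operator. Let $P$ be the orthogonal projector onto the subspace $\cA_t$, and let $Q=I-P$. Then $QA_a=QA_aQ$ and $QB=QBQ$. Taking the trace of \eqref{e2} against $Q$ and using \eqref{e1}, we obtain
\[
0=\tr\Big[\psi_t\,Q\Big(\sum_aA_a^\dag QA_a-B-B^\dag\Big)Q\Big]=-\sum_a\tr\big[\psi_t\,(PA_aQ)^\dag(PA_aQ)\big].
\]
Hence $PA_aQ=0$. So $P$ commutes with every $A_a$ and $A_a^\dag$, and by \eqref{e1} with $B+B^\dag$. It follows that $A_a^\dag$ and $B^\dag$ map $\cA_t$ into itself. Applying them to the identity shows that they belong to $\cA_t$.

\textit{Step 3: we find one projector.}
Write $\omega(X)=\bra\psi X\ket\psi$. Call $P\in\cA_t$ \textit{balanced} if it is an orthogonal projector and $\omega(PZ)=\omega(ZP)$ for all $Z\in\cA_t$.

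Let $D$ be the Hilbert--Schmidt projection of $\psi_t$ onto $\cA_t$. By Step 2 it is Hermitian, and $\omega(Z)=\tr(DZ)$ on $\cA_t$. Thus every projector in $\cA_t$ that commutes with $D$ is balanced. If $D$ is not a scalar, take one of its spectral projectors. Otherwise, take a spectral projector of any nonscalar Hermitian element of $\cA_t$. Such an element exists, because $A_1\ket\psi$ is nonzero and orthogonal to $\ket\psi$. In both cases we obtain a balanced $P$ other than $0$ and $\Pi_t$. By (a), $\ket{\psi_0}=P\ket\psi$ is neither $0$ nor $\ket\psi$.

\textit{Step 4: we pass the projector along the cover graph.}
Let $t,t'$ be adjacent. Suppose that $X,Z$ on $\cK_t$ and $X',Z'$ on $\cK_{t'}$ satisfy $X\ket\psi=X'\ket\psi$ and $Z\ket\psi=Z'\ket\psi$. Then $XZ\ket\psi=Z'X'\ket\psi$. The generators of $\cA_t$ and $\cA_{t'}$ are matched in this way by Step 1. Hence $X\ket\psi=X'\ket\psi$ defines a bijection $X\mapsto X'$ from $\cA_t$ to $\cA_{t'}$ that reverses products and preserves $\omega$.

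If $P$ is balanced, then $P'$ is idempotent and $\omega(P'Z')=\omega(Z'P')$ for all $Z'\in\cA_{t'}$. Moreover, for $Z\in\cA_t$,
\[
\bra\psi ZP'^\dag\ket\psi=\bra\psi P'^\dag Z\ket\psi=\omega(PZ)=\omega(ZP)=\bra\psi ZP'\ket\psi .
\]
By Step 2, the vector $(P'^\dag-P')\ket\psi$ is therefore orthogonal to $\cA_t\ket\psi$, and it lies in $\cA_{t'}\ket\psi=\cA_t\ket\psi$. So it vanishes, and (a) gives $P'^\dag=P'$. Thus $P'$ is balanced and $P'\ket\psi=\ket{\psi_0}$. By connectivity, every complement carries such a projector.
\end{proof}

\section{Ground spaces with prescribed marginals}

In this section, we construct ground spaces on which the marginals reveal a chosen list of observables and nothing else.

\begin{definition}
$G$ realizes a list $O_1,\dots,O_N$ of Hermitian operators on $\C^r$ if, for some local dimensions, there is an injective linear map $J:\C^r\to\cH$ such that
\begin{enumerate}
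\item the range of $J$ is the ground space of a frustration-free Hamiltonian on $G$;
\item for every operator $X$ on $\C^r$, $JXJ^\dag$ is invisible if and only if $\tr(O_aX)=0$ for all $a$.
\end{enumerate}
\end{definition}

We combine the Feynman--Kitaev history state~\cite{KSV02}, Shor's syndrome measurement with a GHZ state~\cite{Sho96}, and a coherent form of replicated secret sharing~\cite{ISN87,Smi00}. The idea of hiding a computation from the marginals of its history state comes from the simulatable codes of~\cite{GSY19,BG22}. Here it has to work on a prescribed graph, without adding parties.

\subsection{A clock on a tree}
Fix a spanning tree of the graph of neighbors, rooted at party $1$. A \textit{tested circuit} is a sequence of unitary gates, each acting on the two ends of a tree edge, together with finitely many tests. A \textit{stage} is the moment before the first gate or after any gate. A \textit{test} consists of a stage and an operator $h\geq0$ acting on a set of $G$. An input passes the test if $h$ annihilates the vector reached at that stage.

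\begin{lemma}\label{clock}
Let $\cC\neq0$ be the space of inputs that pass all the tests, and let $W_\tau$ be the product of the first $\tau$ gates. After giving each party one more register, there is an injective linear map $F$ on $\cC$ such that
\begin{enumerate}
\item $F\cC$ is the ground space of a frustration-free Hamiltonian on $G$;
\item for an operator $X$ on $\cC$, $FXF^\dag$ is invisible if and only if $W_\tau XW_\tau^\dag$ is invisible for every $\tau\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Insert identity gates so that the gates $U_1,\dots,U_T$ follow a walk $v_0,\dots,v_T$ on the tree, with $U_\tau$ acting on the edge $\{v_{\tau-1},v_\tau\}$. We also arrange that the walk visits every party during each original stage. We say that $U_\tau$ touches both ends of its edge, even if it is the identity.

The gates that touch a party $v$ cut the times $0,\dots,T$ into intervals. Let $c_v(\tau)$ be the interval containing $\tau$, and note that $c_{v_\tau}(\tau)=\{\tau\}$. Give $v$ a clock register with an orthonormal basis labelled by its intervals. Write $\ket{c_s(\tau)}=\bigotimes_{v\in s}\ket{c_v(\tau)}$, and define
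\[
F\ket\chi=\sum_{\tau=0}^TW_\tau\ket\chi\otimes\ket{c_{[n]}(\tau)}.
\]

We first claim that if the clocks show intervals $I_v$ with $I_u\cap I_v\neq\emptyset$ on every tree edge, then they show $c_{[n]}(\tau)$ for some $\tau$. During $I_u$, either the walk is at $u$ and $I_u$ is a single time, or the walk stays in one component of the tree with $u$ removed. In the second case, let $u$ point to its tree neighbor $v$ in that component. Each gate bounding $I_u$ then acts on $\{u,v\}$, so $I_v\subseteq I_u$.

For any tree edge $\{u,v\}$, the position of the walk at a time in $I_u\cap I_v$ shows that exactly one of $u,v$ points to the other. There are $n-1$ edges, so exactly one party $z$ has no pointer, and the pointers lead from every party to $z$. Hence $I_z=\{\tau\}$ is contained in every $I_v$. This proves the claim.

The Hamiltonian has three kinds of terms. First, on every tree edge, we take the projector onto pairs of disjoint intervals. By the claim, the common kernel of these terms consists of the vectors $\sum_\tau\ket{\chi_\tau}\ket{c_{[n]}(\tau)}$. Second, for each $\tau\geq1$ and $e=\{v_{\tau-1},v_\tau\}$, we take $M_\tau^\dag M_\tau$, where
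\[
M_\tau=I\otimes\bra{c_e(\tau)}-U_\tau\otimes\bra{c_e(\tau-1)}.
\]
Each of these two clock readings includes a one-point interval and so determines the time. The term therefore forces $\ket{\chi_\tau}=U_\tau\ket{\chi_{\tau-1}}$. Third, for a test $h$ on $s$, we choose a time $\tau$ in its stage with $v_\tau\in s$, and we take $h$ times the projector of the clock of $v_\tau$ onto $\{\tau\}$. The common kernel of all the terms is $F\cC$.

For the second statement, we have
\[
(FXF^\dag)_s=\sum(W_\tau XW_{\tau'}^\dag)_s\otimes\op{c_s(\tau)}{c_s(\tau')},
\]
where the sum is over the pairs with $c_{\bar s}(\tau)=c_{\bar s}(\tau')$. For such a pair, all gates between $\tau$ and $\tau'$ act inside $s$. So $(W_\tau XW_{\tau'}^\dag)_s$ is $(W_\tau XW_\tau^\dag)_s$ times a unitary, which proves one direction. Conversely, every stage contains a time $\tau$ with $v_\tau\in s$, and projecting the clock of $v_\tau$ onto $\{\tau\}$ recovers $(W_\tau XW_\tau^\dag)_s$.
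\end{proof}

We next test a global symmetry without revealing anything new. Let $g=\bigotimes_vg_v$ be a product unitary. Give each party a control qubit, and prepare these qubits in the unnormalized state $\ket\iota=\ket{0^n}+\ket{10^{n-1}}$. The \textit{round for $g$} spreads the root bit to all parties by CNOT gates along the tree. Each party then applies $g_v$, controlled by its bit, and the CNOT gates are undone. On input $\ket\chi\ket\iota$, the vectors in these three phases have the forms
\begin{equation}\label{round}
\ket\chi\big(\ket{0^n}+\ket b\big),\qquad
\ket\chi\ket{0^n}+g'\ket\chi\ket{1^n},\qquad
\ket\chi\ket{0^n}+g\ket\chi\ket b .
\end{equation}
Here the nonzero string $b$ and the product unitary $g'$ depend only on the stage. In the middle phase, tracing out any party removes the cross terms. So the marginal on $s\in G$ in that phase is a linear function of $\chi_s$.

\begin{lemma}\label{symmetry}
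Let $\cC\neq0$ be defined by finitely many conditions $g\ket\chi=\ket\chi$, with $g$ a product unitary, and $h\ket\chi=0$, with $h\geq0$ acting on a set of $G$. There is a tested circuit that passes exactly the inputs in $\cC\otimes\ket\iota$ and returns them unchanged. If an operator $X$ on $\cC$ is invisible, then $X\otimes\op\iota\iota$ remains invisible at every stage.
\end{lemma}
\begin{proof}
At the first stage, test each control qubit and each condition $h\ket\chi=0$. Then run the round for each $g$, and test at its end that the root qubit is proportional to $\ket0+\ket1$. This holds exactly when $g\ket\chi=\ket\chi$. On $\cC$, the third form in \eqref{round} equals the first. Hence the marginal on $s$ is a linear function of $X_s$ at every stage.
\end{proof}

\subsection{Sharing a register}
Let $V$ be a finite abelian group, and let $t_1,\dots,t_k$ be nonempty sets of parties. We split $z\in V$ into $k$ shares and give a copy of the $j$-th share to every party in $t_j$:
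\[
E\ket z=\sum_{x_1+\dots+x_k=z}\ \bigotimes_{j=1}^k\ket{x_j}^{\otimes t_j}.
\]
We say that a set of parties \textit{implements} an operator $A$ on $\C^V$ if $\widetilde AE=EA$ for an operator $\widetilde A$ acting on that set.

\begin{observation}\label{share}
The range of $E$ is the common fixed space of finitely many product unitaries. A set that meets every $t_j$ implements all diagonal operators. A set that contains some $t_j$ implements all linear combinations of the shifts $\ket z\mapsto\ket{z+y}$. In both cases, $A\mapsto\widetilde A$ can be chosen to preserve linear combinations, products, adjoints and the identity.
\end{observation}
\begin{proof}
Apply a character of $V$ to one copy of a share and its inverse to another copy. Invariance under these unitaries forces the copies to agree. Next, shift all copies of one share by $y$ and all copies of another by $-y$. Invariance under these unitaries forces the amplitude to depend only on the sum of the shares. A set meeting every $t_j$ can read this sum, and a set containing $t_j$ can shift the $j$-th share.
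\end{proof}

\subsection{Arbitrary observables}

\begin{theorem}\label{all}
If the cover graph has no edge, $G$ realizes every list of Hermitian operators that contains the identity.
\end{theorem}
\begin{proof}
Only the span of the list matters, so we may assume that every $O_a$ is a density operator on $\C^r$. Take $V=\mathbb Z_r$ and $t_j=\overline{s_j}$ for $1\leq j\leq m$. Any two of these sets meet. By Observation~\ref{share}, every $\bar s$ implements all generalized Pauli operators by unitaries. So conjugating $X$ by a Pauli operator does not change $(EXE^\dag)_s$, and averaging gives
\begin{equation}\label{hidden}
(EXE^\dag)_s=\tr(X)\,\kappa_s
\end{equation}
for a fixed operator $\kappa_s$. By linearity, the same holds for $E^{\otimes3}$, with $\kappa_s^{\otimes3}$.

Begin with the circuit of Lemma~\ref{symmetry} for the range of $E$. Add work registers, and test at the first stage that they are empty. Then, for each $a$, proceed as follows. Let $\ket{\eta_a}\in\C^r\otimes\C^r$ be a purification of $O_a$, with $O_a$ on the first factor. Prepare $E^{\otimes2}\ket{\eta_a}$ at the root and distribute its pieces along the tree. Run the round, without a test, for the product unitary $g$ that swaps the input with the first of the two new shared registers. Finally, undo these gates in reverse order.

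Let the input be $E\ket u$. Outside these new rounds, the marginals are linear functions of those of $E\ket u$. During a round, the vector has one of the forms \eqref{round}, with $\ket\chi=E^{\otimes3}(\ket u\ket{\eta_a})$, and $g\ket\chi$ also lies in the range of $E^{\otimes3}$. By \eqref{hidden}, for an input operator $EXE^\dag$, the marginals at every stage are therefore linear functions of $\tr X$ and of the numbers
\[
\tr[\mathrm{SWAP}\,(X\otimes O_a)]=\tr(O_aX).
\]
Conversely, at the end of the round for $a$, the off-diagonal entry of the root qubit is a nonzero multiple of $\tr(O_aX)$. Lemma~\ref{clock} completes the proof.
\end{proof}

\subsection{Phase retrieval}
When the cover graph has an edge, no register can be hidden from every set of $G$. We use instead functions that look alike in position and in momentum. They are the partial spread functions familiar from Dillon's work~\cite{Dil74}.

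Let $q>N^2$ be a power of two, let $V=\mathbb F_q^2$, and let $L_1,\dots,L_N$ be distinct lines through the origin. On functions on $V$, let $P_a$ be multiplication by the indicator of $L_a\setminus\{0\}$, and let
\[
(Q_af)(x)=\frac1q\sum_{y\in L_a}f(x+y)-\frac1{q^2}\sum_{y\in V}f(x+y).
\]
The $P_a$ are mutually orthogonal projectors. So are the $Q_a$, because $L_a+L_b=V$ for $a\neq b$. We have
\begin{equation}\label{lines}
P_a1_{L_b}=\delta_{ab}\,1_{L_a\setminus\{0\}},\qquad Q_a1_{L_b}=\delta_{ab}\,(1_{L_a}-1/q).
\end{equation}

\begin{lemma}\label{spread}
A function $f:V\to\C$ satisfies $\sum_aP_af=f=\sum_aQ_af$ if and only if $f=\sum_aw_a1_{L_a}$ with $\sum_aw_a=0$.
\end{lemma}
\begin{proof}
Such sums satisfy both equations by \eqref{lines}. Conversely, let $f$ satisfy them, and put $f_a=Q_af$. Each $f_a$ is constant on the cosets of $L_a$ and has sum zero. So $f$ has sum zero.

For $x\notin L_a$, the coset $x+L_a$ misses $L_a$ and meets every other $L_b$ in one nonzero point $y_b$. Hence
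\[
qf_a(x)=\sum_{b\neq a}f(y_b)=\sum_{b\neq a}\Big(f_b(0)+\sum_{c\neq b}f_c(y_b)\Big),
\]
and $y_b\notin L_c$ for $c\neq b$. Let $d$ be the largest value of $|f_c(x)-f_c(x')|$ over all $c$ and all $x,x'\notin L_c$. Subtracting two instances of the last equation gives $qd\leq(N-1)^2d$, so $d=0$. Thus $f$ takes a constant value $w_a$ on each $L_a\setminus\{0\}$, and it vanishes elsewhere. Since $f$ has sum zero, $\sum_aw_a=0$.
\end{proof}

\begin{theorem}\label{phase}
If the cover graph is disconnected, $G$ realizes $\lambda_1^\dag\lambda_1,\dots,\lambda_N^\dag\lambda_N$ for all linear functionals $\lambda_a:\C^r\to\C$ with trivial common kernel.
\end{theorem}
\begin{proof}
Split $G$ into nonempty parts $G_X$ and $G_Z$ with no edge of the cover graph between them. Since the graph of neighbors is connected, some $s_X\in G_X$ meets some $s_Z\in G_Z$. Share a register $\C^V$ over the set $s_X$ and the sets $\bar s$ with $s\in G_X$. Observation~\ref{share} gives the following.
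\begin{enumerate}
\item The set $s_X$ and every $\bar s$ with $s\in G_X$ implement the $Q_a$.
\item The set $s_Z$ implements the $P_a$. It meets $s_X$ by choice, and it meets $\bar s$ for $s\in G_X$ because $s_Z\not\subseteq s$.
\item For $s'\in G_Z$, the complement of $s'$ implements the $P_a$. It meets $s_X$ because $s_X\not\subseteq s'$, and it meets $\bar s$ for $s\in G_X$ because $s\cup s'\neq[n]$.
\end{enumerate}

We may assume that every functional is listed twice. The subspace $\mathcal E=\{(\lambda_au)_a:u\in\C^r\}$ of $\C^N$ then contains no standard basis vector. Let $\xi_a\neq0$ be the orthogonal projection of the $a$-th basis vector onto $\mathcal E^\perp$. Thus $\sum_aw_a\xi_a=0$ if and only if $w\in\mathcal E$.

Give a register $\C^N$ to one party in $s_Z$, and regard vectors of $\C^V\otimes\C^N$ as functions $f:V\to\C^N$. Let $\cC$ consist of the vectors $(E\otimes I)f$ such that
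\[
\sum_a(P_a\otimes\Xi_a)f=f,\qquad\sum_a(Q_a\otimes I)f=f,
\]
where $\Xi_a$ projects onto $\C\xi_a$. On the range of $E\otimes I$, the first condition is imposed by a projector on $s_Z$, and the second by a projector on $s_X$. So $\cC$ has the form required in Lemma~\ref{symmetry}. Applying Lemma~\ref{spread} to each coordinate of $f$ shows that $\cC$ is the range of the injective map
\[
J_0u=(E\otimes I)\sum_a(\lambda_au)\,1_{L_a}\otimes\xi_a .
\]

Fix $s\in G$. Its complement implements one of the families $(P_a)$ and $(Q_a)$ by mutually orthogonal projectors $R_a$, and $\sum_aR_aJ_0=J_0$. By \eqref{lines}, $R_aJ_0=\ket{\zeta_a}\lambda_a$ for a fixed nonzero vector $\ket{\zeta_a}$. The partial trace over $\bar s$ removes the cross terms between different $R_a$, so
\[
(J_0XJ_0^\dag)_s=\sum_a(\lambda_aX\lambda_a^\dag)\,(\op{\zeta_a}{\zeta_a})_s .
\]
Conversely, $s_Z$ implements $P_a$, so the marginal on $s_Z$ determines $\lambda_aX\lambda_a^\dag$. Hence $J_0XJ_0^\dag$ is invisible exactly when all these numbers vanish. By Lemmas~\ref{symmetry} and~\ref{clock}, the map $Ju=F(J_0u\otimes\ket\iota)$ has the required properties.
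\end{proof}

For fixed $G$, this construction is efficient. We can take $q\leq2N^2$, and then the number of gates and the dimension of $\cH$ are polynomial in $N$. The characters of $V$ take the values $\pm1$, so $E$ and all the gates have entries in $\{0,\pm1\}$. If the $\lambda_a$ have coefficients in $\mathbb Q(i)$, then $J$ has entries in $\mathbb Q(i)$ and is computable in polynomial time.

\section{Testing a state from its marginals}

We now transfer examples from phase retrieval. Take $J$ from Theorem~\ref{phase} and $u\neq0$, and rescale $J$ so that $\ket\psi=Ju$ is normalized. A state with the marginals of $\ket\psi$ has zero energy, so it is supported on the range of $J$. These states are therefore exactly the operators
\begin{equation}\label{fiber}
JXJ^\dag\quad\text{with}\quad X\geq0\quad\text{and}\quad\lambda_aX\lambda_a^\dag=|\lambda_au|^2\ \text{ for all }a.
\end{equation}

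\begin{theorem}\label{udp}
If the cover graph is disconnected, some state is UDP but not UDA.
\end{theorem}
\begin{proof}
On $\C^3$, take the functionals $u_1+i^ku_3$, $u_2+i^ku_3$ and $u_1+i^ku_2+\sqrt2u_3$ for $0\leq k\leq3$. The Hermitian solutions of $\lambda_aX\lambda_a^\dag=0$ are the multiples of $\mathrm{diag}(1,1,-1)$. For $u=(0,0,1)$, the matrices in \eqref{fiber} are thus $\mathrm{diag}(x,x,1-x)$ with $0\leq x\leq1$. Only $x=0$ gives rank one.
\end{proof}

\subsection{Sample complexity}
A \textit{marginal tester} for $\ket\psi$ receives copies of an unknown state $\rho$. From each copy, it keeps the parties in one set of $G$ and discards the others. It may choose the sets adaptively and measure what it keeps jointly. It must distinguish $\rho=\psi$ from $\|\rho-\psi\|_1\geq\eps$ with success probability $2/3$. In the next theorem, the implied constants depend on $\ket\psi$ but not on $\eps$.

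\begin{theorem}\label{samples}
(i) If the cover graph is connected, every UDP state is $1/2$-robust and has a marginal tester that uses $O(\eps^{-4})$ copies.

(ii) If the cover graph is disconnected, then for every $\ell\geq1$ there is a UDA state that is not $\alpha$-robust for any $\alpha>2^{-\ell-1}$. Every marginal tester for it needs $\Omega(\eps^{-2^{\ell+1}})$ copies, even if $\rho$ is promised to be pure.
\end{theorem}
\begin{proof}
(i) Theorem~\ref{cat} and Fact~\ref{basic}(iii) give the robustness. It then suffices to estimate each marginal to a small multiple of $\eps^2$, as in~\cite{YW23}.

(ii) We use a chain of equations in which each link takes a square root of the error, in the spirit of Sturm's example for semidefinite programs~\cite{Stu00}. Write a vector of $\C^{2\ell+1}$ as $(x,y_1,z_1,\dots,y_\ell,z_\ell)$. Take as functionals all the coordinates, together with
\[
\mu_j=y_j+z_j+iy_{j+1}-(2+i)x\quad(j<\ell),\qquad\mu_\ell=y_\ell+z_\ell-2x .
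\]
Let $u=(1,\dots,1)$ and $\ket\psi=Ju$.

Write a matrix in \eqref{fiber} as $X=MM^\dag$. The rows $\mathbf x,\mathbf y_j,\mathbf z_j$ of $M$ are unit vectors, and they satisfy all the equations $\mu_j=0$. From $\mathbf y_\ell+\mathbf z_\ell=2\mathbf x$ we get $\mathbf y_\ell=\mathbf z_\ell=\mathbf x$. The preceding equation then reads $\mathbf y_{\ell-1}+\mathbf z_{\ell-1}=2\mathbf x$, and so on. All rows are equal, so $X=uu^\dag$ and $\ket\psi$ is UDA.

For small $\theta>0$, we define a vector $u_\theta$ whose coordinates have modulus one. Put $x=1$, $\theta_\ell=\theta$, $y_\ell=e^{-i\theta}$ and $z_\ell=e^{i\theta}$. Given $y_{j+1}=e^{-i\theta_{j+1}}$, the equation $\mu_j=0$ reads
\[
y_j+z_j=2-\sin\theta_{j+1}+i(1-\cos\theta_{j+1}).
\]
The right side equals $2e^{i\beta}\cos\gamma$, with $\gamma=(1+o(1))\sqrt{\theta_{j+1}}$ and $\beta=O(\theta_{j+1}^2)$. We take $y_j=e^{i(\beta-\gamma)}$ and $z_j=e^{i(\beta+\gamma)}$, so that $\theta_j=\gamma-\beta=(1+o(1))\sqrt{\theta_{j+1}}$.

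All functionals have the same modulus on $u_\theta$ and on $u$, except that $|\mu_\ell u_\theta|^2=(2-2\cos\theta)^2\leq\theta^4$. The marginals of $JXJ^\dag$, and in particular its trace, are linear functions of the numbers $\lambda_aX\lambda_a^\dag$. So the normalized state $\ket\phi\propto Ju_\theta$ satisfies
\[
\|\phi-\psi\|_G=O(\theta^4)=O\big(\theta_1^{2^{\ell+1}}\big).
\]
Since $J$ is injective, there is a vector $\ket\eta$ such that $\bra\eta J$ is the functional $y_1-x$. Then $\langle\eta|\psi\rangle=0$ and $|\langle\eta|\phi\rangle|=\Omega(\theta_1)$, so $\|\phi-\psi\|_1=\Omega(\theta_1)$. This bounds the exponent.

Finally, choose $\theta_1=\Theta(\eps)$ with $\|\phi-\psi\|_1\geq\eps$. Replacing one copy of $\psi$ by $\phi$ changes the acceptance probability of a marginal tester by at most $\|\phi-\psi\|_G$. Replacing the copies one at a time gives the lower bound.
\end{proof}

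\subsection{Deciding unique determination}
Fix $G$. The input consists of the local dimensions and the list of all amplitudes of an unnormalized vector $\ket\psi$, with values in $\mathbb Q(i)$.

\begin{theorem}\label{decide}
Deciding whether $\ket\psi$ is UDP takes polynomial time if the cover graph is connected, and it is coNP-hard otherwise.
\end{theorem}
\begin{proof}
Suppose that the cover graph is connected. Gaussian elimination computes the real vector space
\[
\mathcal S=\bigcap_{s\in G}\big\{h\ket\psi:\ h\text{ is Hermitian and acts on }\bar s\big\}.
\]
We claim that $\ket\psi$ is a cat state exactly when $\mathcal S\neq\mathbb R\ket\psi$. For a cat state, $\ket{\psi_0}\in\mathcal S\setminus\mathbb R\ket\psi$. Conversely, suppose that Hermitian operators $h^t$ on the complements $t$ all map $\ket\psi$ to the same vector outside $\mathbb R\ket\psi$. For every polynomial $p$, the vector $p(h^t)\ket\psi$ is the same for disjoint complements, and hence for all of them. Choose an eigenvalue on which $\ket\psi$ has a nonzero component, and let $p$ be its indicator on the union of the spectra. As $\ket\psi$ is not an eigenvector, the projectors $p(h^t)$ show that it is a cat state. By Theorem~\ref{cat}, $\ket\psi$ is UDP exactly when $\dim\mathcal S=1$.

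For the other case, we use a subset sum reduction, as is usual in phase retrieval~\cite{FMNW14}. Given integers $c_1,\dots,c_r$, it is NP-complete to decide whether a nonempty subfamily has sum zero. On $\C^{r+1}$, take the coordinates $u_0,\dots,u_r$, the functionals $u_0+iu_j$ for $j\geq1$, and $\sum_jc_j(u_j-u_0)$. A vector gives the same moduli as $(1,\dots,1)$ exactly when $|u_0|=1$, every $u_j$ equals $\pm u_0$, and the $c_j$ with $u_j=-u_0$ have sum zero. By \eqref{fiber}, $J(1,\dots,1)$ is UDP exactly when there is no such nonempty subfamily. This vector is computable in polynomial time, by the remark after Theorem~\ref{phase}.
\end{proof}

\section{Classification of the interaction graphs}

We say that an implication \textit{holds on $G$} if it holds for all pure states in all local dimensions. On every $G$ we have
\begin{equation}\label{always}
\text{UGS}\Rightarrow\text{UDA}\Rightarrow\text{UDP},\qquad
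\text{UGS}\Rightarrow\text{exposed}\Rightarrow\text{extreme},\qquad
\text{UDA}\Rightarrow\text{extreme}.
\end{equation}

\begin{theorem}\label{main}
The implications between two of the five notions that hold on $G$ are exactly the following.
\begin{enumerate}
\item If the cover graph is connected, all of them hold. Each notion is equivalent to not being a cat state.
\item If it is disconnected and has an edge, they are those generated by \eqref{always}, extreme $\Rightarrow$ UDA, and exposed $\Rightarrow$ UGS.
\item If it has no edge, they are those generated by \eqref{always}.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, a UDP state is not a cat state, so it is UGS by Theorem~\ref{cat}. Observation~\ref{edge} gives the remaining implications in the first two cases.

Suppose that the cover graph is disconnected. Theorem~\ref{udp} gives a UDP state that is not UDA. By Fact~\ref{basic}(ii), it is not extreme, so it has none of the other four properties. Theorem~\ref{samples}(ii) gives a UDA state that is not $1/2$-robust. By Fact~\ref{basic}, it is UDP and extreme, but neither UGS nor exposed. This settles the second case.

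If there is no edge, apply Theorem~\ref{all} to the list that consists of the identity on $\C^2$. We obtain a two-dimensional ground space whose states all have the same marginals. Each of them is exposed but not UDP. Together with the two previous examples, this excludes every implication not generated by \eqref{always}.
\end{proof}

\subsection{Examples: small systems, rings and chains}

Every interaction graph with two sets is in the first class, and so is every interaction graph on three parties. Thus, in any dimensions, a pure state that is determined among pure states by $\psi_{AB}$ and $\psi_{BC}$ is the unique ground state of some $H_{AB}+H_{BC}$.

For two-body marginals on four parties, the star is in the third class. The other connected graphs, including the path, the cycle and the complete graph, are in the second. With five or more parties, every graph of two-body marginals is in the third class.

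Let $2\leq k<n$, and take all $k$-party sets, or all windows of length $k$ on a ring. The cover graph is connected for $k>n/2$, is a perfect matching for $k=n/2$, and has no edge for $k<n/2$. For qubits and $k=n-1$, the cat states are the states of GHZ type, in agreement with~\cite{WL08,WL09}. The example of~\cite{XLK17} lies in the second class, and that of~\cite{KJTV19} lies in the third.

An open chain behaves differently, because only its first and last windows can cover it. For $n/2<k\leq n-2$, these two windows alone form a graph of the first class. Adding any third window creates an isolated vertex of the cover graph and moves the graph to the second class. The new marginal determines additional states, and some of them are determined with an arbitrarily small robustness exponent.

\section{Conclusion and Discussion}

Whether uniqueness is enough for learning from marginals is decided by the cover graph. When it is connected, uniqueness among pure states already supplies the parent Hamiltonian on which the argument of Yu and Wei rests. When it is disconnected, the marginal problem contains all of phase retrieval. Few-body marginals of a large system always fall in the latter case, so a guarantee with a fixed exponent needs information beyond uniqueness, such as a bound on the circuit depth.

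The local dimensions in our constructions are large, and they grow with $\ell$ in Theorem~\ref{samples}. Theorem~\ref{cat} applies to qubits as it stands, but the negative results do not classify the interaction graphs in a fixed local dimension. It would be interesting to know which further graphs make the five notions agree for qubits.

The proof of Theorem~\ref{cat} gives no estimate of the spectral gap. A natural next step is to bound the best gap from below by the least nonzero singular value of the linear system in Theorem~\ref{decide}. This would make the constant in the $O(\eps^{-4})$ sample bound explicit.

Finally, we have considered only pure states. One can also ask which interaction graphs make every face of $\mathcal R$ exposed. Our proof does not settle this, since it relies on the Schmidt decomposition of a single vector.

\end{document}
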